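# On the set covering polytope: Characterizing and recognizing facets with arbitrary right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas and Ng, and later Sánchez-García, Sobrón and Vitoriano, gave conditions, checkable in polynomial time, for facets of the set covering polytope with right-hand side 2 and 3. We extend these conditions to every inequality $\alpha x\ge\beta$ with nonnegative integer coefficients, and determine how far a polynomial test can go. Here "polynomial" refers to the size of the matrix and to $\beta$. Assume a circuit version of FPT $\ne$ W[1], at all large input sizes, and take any class of inequalities that occur as facets. Then facets can be recognized among the valid inequalities of the class in polynomial time if and only if $\alpha x=\beta$ has polynomially many 0–1 solutions on the support of $\alpha$. If validity is not known in advance, the same holds with the maximal solutions of $\alpha x<\beta$. The main tool is unconditional: for positive weights on $p$ columns, any $L$ nonempty sets of equal weight are exactly the minimum-weight covers of a matrix with at most $Lp^3$ rows.

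**Keywords:** set covering, facets, polyhedral combinatorics, computational complexity

## 1. Introduction

Let $A$ be an $m\times n$ 0–1 matrix with row set $M$ and column set $N$. We identify a row with the set of columns in which it has a 1. A set $X\subseteq N$ **covers** a set of rows if it meets each of them, and is a **cover** of $A$ if it covers $M$. The set covering problem is

$$(\mathbf{SC})\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\},$$

and the convex hull of its feasible points is the set covering polytope $P_I(A)$. Two facts are standard (see [2]).

(1) $P_I(A)$ is full dimensional if and only if every row has at least two columns.

(2) In that case, every facet not given by a bound on a variable is defined by an inequality

$$\alpha x\ge\beta,\qquad \beta\ge1,\quad 0\le\alpha_j\le\beta,\quad \alpha,\beta\ \text{integer}. \tag{1.1}$$

From now on an *inequality* is one of the form (1.1). The phrase "defines a facet of $P_I(A)$" includes the claim that $P_I(A)$ is full dimensional.

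Balas and Ng [2] characterized the facets with $\beta=2$ through the odd cycles of a graph. Sánchez-García, Sobrón and Vitoriano [12, theorem 3.3] treated $\beta=3$ by a rank condition on a graph and a hypergraph; this case was also studied by Saxena [13]. Cornuéjols and Sassano [6] considered 0–1 coefficients. Lamothe, Contardo and Gruson [9] characterized arbitrary facets by means of tilting vectors, with a special treatment of null coefficients.

The conditions in [2, 12] can be checked in polynomial time. In general, recognizing facets is $D^p$-complete for several combinatorial polytopes [5, 11]. For the knapsack polytope it becomes polynomial when the number of distinct coefficients is fixed [5]. These results leave open which classes of set covering inequalities have a characterization as effective as that of [12].

Here we answer this question for every class, under a complexity hypothesis and with $\beta$ counted in unary. The results are the following.

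- Theorem 3.1 gives the dimension of the face of any supporting inequality. It reduces to the theorem of [2] for $\beta=2$, and to that of [12] for $\beta=3$.
- Theorem 3.2 shows that an inequality which defines a facet for some matrix does so for a matrix with at most $n^4$ rows.
- Theorem 4.1 shows that the facet test for *each* such inequality contains the clique problem, with clique size governed by the number of sets that our conditions inspect.
- Theorem 4.2, the main result, concludes that a class has a polynomial test exactly when this number is polynomially bounded. Its "only if" part assumes hypothesis (H) of section 4, a circuit version of FPT $\ne$ W[1].

The first three results are unconditional. The proof of theorem 3.1 combines the eliminations used in [2] and [12]. The other results rest on a new construction of small matrices with prescribed optimal covers (theorem 2.1). Our model for classifying arbitrary classes is Grohe's theorem on homomorphism problems [8].

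## 2. Valid inequalities of $P_I(A)$ with arbitrary coefficients

Given an inequality (1.1), we write

$$J=\{j\in N\mid \alpha_j>0\},\qquad J_0=N\setminus J,\qquad S=\{i\in M\mid a_{ij}=0\ \ \forall j\in J_0\}.$$

For a vector $d$ and a set $X$, let $d(X)=\sum_{j\in X}d_j$, and let $I_X$ be the incidence vector of $X$. We call $\alpha(X)$ the **weight** of $X$.

**Definition 2.1.** A subset of $J$ is **tight** if its weight is $\beta$. It is **critical** if it is inclusionwise maximal among the subsets of $J$ of weight less than $\beta$. The numbers of tight and critical sets are denoted by $\tau$ and $\kappa$. A tight set that covers $S$ is a **tight cover**.

Notice that $\tau$ and $\kappa$ do not depend on $A$.

**Lemma 2.1.**

(a) The inequality is valid for $P_I(A)$ if and only if no critical set covers $S$.

(b) $\tau\le n\kappa$.

(c) The tight sets can be listed in time $(\tau+1)(n\beta)^{O(1)}$, and the critical sets in time $\kappa(n\beta)^{O(1)}$.

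**Proof.** Part (a) holds because $X\subseteq J$ covers $S$ exactly when $X\cup J_0$ is a cover.

For (b), let $j$ be a lightest column of a tight set $C$, and extend $C\setminus\{j\}$ to a critical set $F$. Every added column is lighter than $j$. Hence $C=\{j\}\cup\{h\in F\mid\alpha_h\ge\alpha_j\}$, and $(F,j)$ determines $C$.

For (c), the subsets of a given weight at most $\beta$ are listed by backtracking through the table of attainable partial sums, with polynomial work per set. This also gives the critical sets, since for $1\le\delta\le\beta$,

$$\text{a set } F\subseteq J \text{ of weight } \beta-\delta \text{ is critical} \iff F\supseteq\{j\in J\mid\alpha_j<\delta\}. \tag{2.1}$$

□

Next we ask for a matrix whose optimal covers are prescribed. Excluding the unwanted sets one at a time may take exponentially many rows. We show that polynomially many rows per prescribed set are enough. The proof compares random orderings, in the spirit of Lubell's argument [10].

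**Theorem 2.1.** Let $W$ be a set of $p$ columns with positive integer weights $\alpha_j$, the least of which is $\mu$. Let $\mathcal B$ be a family of $L\ge1$ subsets of $W$, all of weight $w\ge1$.

(a) There is a matrix on $W$ with at most $Lp^3$ rows for which every member of $\mathcal B$ is a cover, and every other cover has weight greater than $w$.

(b) There is a matrix on $W$ with at most $\alpha(W)Lp^3$ rows for which every member of $\mathcal B$ is a cover, and every other cover has weight at least $w+\mu$.

**Proof.** Call $X\subseteq W$ *forbidden* if $X\notin\mathcal B$ and $\alpha(X)\le w$ in case (a), or $X\notin\mathcal B$ and $\alpha(X)<w+\mu$ in case (b). A forbidden set contains no member of $\mathcal B$. A *transversal* is a set meeting every member of $\mathcal B$. We need a short list of transversals, to serve as rows, such that every forbidden set is disjoint from one of them. Put $\lambda=1$ in case (a) and $\lambda=\alpha(W)$ in case (b).

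To *order a set $E$ at random*, draw its elements without replacement, each time with probability proportional to weight. A sequence $\sigma=(j_1,\dots,j_l)$ of distinct elements of $E$ is an initial segment of the ordering with probability

$$\pi_E(\sigma)=\prod_{i=1}^{l}\frac{\alpha_{j_i}}{\alpha(E)-s_{i-1}},\qquad s_i=\alpha_{j_1}+\dots+\alpha_{j_i},\quad s_0=0.$$

A *trial* chooses $B\in\mathcal B$ uniformly and orders $W\setminus B$ at random. It outputs every transversal that consists of an initial segment, possibly empty, and one more column of $W$. Thus it outputs at most $p^2$ rows.

Fix a forbidden set $X$ and let $E=W\setminus X$. We claim that a trial outputs a row contained in $E$ with probability at least $1/(\lambda L)$.

Call a sequence of distinct elements of $E$ *ripe* if it is not a transversal, but becomes one when some column of $E$ is added. Since $E$ is a transversal and $\emptyset$ is not, every ordering of $E$ has a ripe initial segment. Let $\Sigma$ be the set of ripe sequences with no ripe proper initial segment. Every ordering of $E$ begins with exactly one member of $\Sigma$, so

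$$\sum_{\sigma\in\Sigma}\pi_E(\sigma)=1. \tag{2.2}$$

Let $\sigma\in\Sigma$ have length $l$. As it is not a transversal, it lies in $D=W\setminus B$ for some $B\in\mathcal B$. Put $\omega=\alpha(D)=\alpha(W)-w$.

In case (a), $\alpha(E)\ge\omega$, and so $\pi_D(\sigma)\ge\pi_E(\sigma)$.

In case (b), $\alpha(E)>\omega-\mu$, and so $\alpha(E)-s_{i-1}\ge\omega-s_i$ for $1\le i\le l$. For $l\ge1$ we apply this to the first $l-1$ numerators below, and the product telescopes:

$$\frac{\pi_D(\sigma)}{\pi_E(\sigma)}=\prod_{i=1}^{l}\frac{\alpha(E)-s_{i-1}}{\omega-s_{i-1}}\ \ge\ \frac{\alpha(E)-s_{l-1}}{\omega}\ \ge\ \frac1{\alpha(W)}.$$

For $l=0$ the ratio is 1.

In both cases, the ordering drawn in a trial begins with $\sigma$ with probability at least $\pi_E(\sigma)/(\lambda L)$. These events are disjoint for different $\sigma\in\Sigma$, and each of them produces a row contained in $E$. The claim follows from (2.2).

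Now make $\lambda Lp$ independent trials. The probability that some forbidden set meets all the rows produced is at most $2^pe^{-p}<1$. Hence some outcome gives the required matrix. □

## 3. Facets of $P_I(A)$ with arbitrary coefficients

Let $\alpha x\ge\beta$ be valid for $P_I(A)$, and let $\mathcal C$ be the family of its tight covers. If $\mathcal C=\emptyset$, the face it defines is empty. As in [2, 12], for $j\in J_0$ let $T(j)$ be the set of rows whose only column in $J_0$ is $j$. We call $j\in J_0$ **blocked** if no tight cover covers $T(j)$.

We begin with the linear algebra underlying all results of this kind (compare [9]).

**Lemma 3.1.** Suppose $\mathcal C\ne\emptyset$. Let $q$ be the number of blocked columns, and let $\nu$ be the dimension of $\{d\in\mathbb R^J\mid d(C)=0\ \ \forall C\in\mathcal C\}$. Then the face defined by $\alpha x\ge\beta$ has dimension $n-1-\nu-q$.

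**Proof.** The 0–1 points of the face are the covers $C\cup Z$ with $C\in\mathcal C$ and $Z\subseteq J_0$. The set $C\cup J_0$ is always a cover, and it remains one after deleting $j\in J_0$ exactly when $C$ covers $T(j)$. So $x_j=1$ on the face if $j$ is blocked. Otherwise the $j$th unit vector is a difference of two points of the face.

The direction space of the face is therefore spanned by these $|J_0|-q$ unit vectors and the differences $I_C-I_{C'}$, $C,C'\in\mathcal C$. The vectors $I_C$ have rank $|J|-\nu$ and lie on a hyperplane missing the origin. Hence their differences have rank $|J|-\nu-1$. □

We now compute $\nu$ from two graphs. Call $j\in J$ **small** if $\alpha_j\le\beta/3$. A tight set has at most two columns that are not small.

**Definition 3.1.** The **2-cover graph** has as edges the tight covers with two columns, one of which is small. Its vertices are the small columns and the ends of these edges. Let $D_1,\dots,D_t$ be its components, and let $V=J\setminus(D_1\cup\dots\cup D_t)$.

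For $C\in\mathcal C$, define $u(C)\in\mathbb Z^t$ as follows: $u_i(C)$ is the number of small columns of $C\cap D_i$ minus the number of its other columns.

**Definition 3.2.** The **residual graph** $\Gamma$ is the labelled multigraph on $V$ in which each $C\in\mathcal C$ gives

- an edge $jh$ with label $u(C)$, if $C\cap V=\{j,h\}$, $j\neq h$;
- a loop at $j$ with label $2u(C)$, if $C\cap V=\{j\}$.

A loop counts as an odd cycle. If a walk $K$ has successive labels $\ell_1,\ell_2,\dots$, let $\operatorname{alt}(K)=\ell_1-\ell_2+\ell_3-\cdots$. Let $\Lambda\subseteq\mathbb R^t$ be spanned by the vectors $u(C)$ with $C\cap V=\emptyset$, and the vectors $\operatorname{alt}(K)$ of the closed walks of even length.

**Theorem 3.1.** Let $P_I(A)$ be full dimensional, and let $\alpha x\ge\beta$ be valid with $\mathcal C\neq\emptyset$. Let $q$ be the number of blocked columns, and $q'$ the number of components of $\Gamma$ without an odd cycle. Then the face defined by the inequality has dimension

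$$n-1-q-q'-(t-\dim\Lambda).$$

In particular, it is a facet if and only if:

(i) every component of $\Gamma$ contains an odd cycle;

(ii) $\Lambda=\mathbb R^t$;

(iii) for every $j\in J_0$, some tight cover covers $T(j)$.

**Proof.** By lemma 3.1, it is enough to show that $\nu=q'+t-\dim\Lambda$.

Every edge of the 2-cover graph joins a small column to one that is not small. So $d$ satisfies the equations of these edges exactly when there is $y\in\mathbb R^t$ such that, in each $D_i$, $d$ equals $y_i$ on the small columns and $-y_i$ on the others. Then $d(C)=d(C\cap V)+u(C)y$ for all $C\in\mathcal C$. The system $d(C)=0$ becomes $u(C)y=0$ for $C\cap V=\emptyset$, together with

$$d_j+d_h+\ell y=0\quad\text{for every edge or loop } jh \text{ of }\Gamma\text{ with label }\ell. \tag{3.1}$$

Summing (3.1) with alternating signs along an even closed walk $K$ gives $\operatorname{alt}(K)y=0$. Hence $y\in\Lambda^\perp$.

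Conversely, fix $y\in\Lambda^\perp$. In a component of $\Gamma$, choose a root and a spanning tree, give $d$ the value $\xi$ at the root, and solve the equations of the tree. Any other edge $e$ determines a closed walk $K_e$, which goes from the root along the tree, crosses $e$, and returns along the tree. Summing with alternating signs, the equation of $e$ is equivalent to

$$\operatorname{alt}(K_e)y=0\ \text{ if } K_e \text{ is even},\qquad 2\xi=-\operatorname{alt}(K_e)y\ \text{ if } K_e\text{ is odd}.$$

The first equation holds. Two odd walks $K_e,K_f$ prescribe the same $\xi$, since their concatenation is even and has alternating sum $\operatorname{alt}(K_e)-\operatorname{alt}(K_f)$.

So $\xi$ is determined if the component has an odd cycle, and is free otherwise. Each $y\in\Lambda^\perp$ thus extends to a solution with $q'$ degrees of freedom, and $\nu=q'+\dim\Lambda^\perp$. □

For $\beta=2$ there are no small columns, and (i) and (iii) are the conditions of [2]. For the inequalities with $\beta=3$ considered in [12], $V$ consists of the columns with coefficient 3, each carrying a loop with label 0. Then (i) holds automatically, and $\Lambda$ is spanned by the vectors $(|C\cap D_i|)_i$ of the 3-covers. So (ii) and (iii) are the two conditions of [12, theorem 3.3]. For any $\beta$, the order $t$ of the rank condition is at most the number of small columns.

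**Example 3.1.** Consider

$$x_1+x_2+2x_3+2x_4+2x_5+3x_6\ge4,$$

and a matrix, given by theorem 2.1, whose tight covers are $\{1,6\}$, $\{2,6\}$, $\{3,4\}$, $\{4,5\}$, $\{3,5\}$ and $\{1,2,3\}$. Here $t=1$ and $D_1=\{1,2,6\}$. The graph $\Gamma$ is a triangle on $\{3,4,5\}$ with labels 0, together with a loop at 3 with label 4. The loop followed by the triangle is an even closed walk with alternating sum 4. Hence the inequality defines a facet.

**Corollary 3.1.** Whether a valid inequality defines a facet can be decided in time $(\tau+1)(mn\beta)^{O(1)}$. Whether an arbitrary inequality defines a facet can be decided in time $\kappa(mn\beta)^{O(1)}$.

**Proof.** Check full dimensionality by (1). List the tight sets, keeping a basis of the tight covers and marking the columns that are not blocked, and apply lemma 3.1. For the second claim, first test validity by lemma 2.1(a), and use $\tau\le n\kappa$. □

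For instance, if there are $s$ small columns, then $\kappa\le2^s(n+1)^2$. If the inequality has pitch at most $r$ in the sense of [3], that is, its $r$ smallest positive coefficients sum to at least $\beta$, then $\kappa\le(n+1)^{r-1}$.

Next we identify the inequalities for which the test can ever succeed.

**Definition 3.3.** An inequality is **admissible** if it defines a facet of $P_I(A)$ for some $A$.

**Lemma 3.2.** Let $|J|\ge2$, let all rows of $A$ be contained in $J$, and let the inequality be valid. Then it defines a facet if and only if the incidence vectors of its tight covers span $\mathbb R^J$.

**Proof.** Necessity follows from lemma 3.1. Suppose the vectors span. If some row were $\{j\}$, the nonzero vector $\alpha-\beta I_{\{j\}}$ would be orthogonal to all of them. So $P_I(A)$ is full dimensional. All sets $T(j)$ are empty, and lemma 3.1 applies with $\nu=q=0$. □

**Theorem 3.2.** The following are equivalent, and can be decided in time $(n\beta)^{O(1)}$:

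(a) the inequality is admissible;

(b) $|J|\ge2$, and the incidence vectors of the tight sets span $\mathbb R^J$;

(c) the inequality defines a facet of $P_I(A)$ for a matrix $A$ with at most $n^4$ rows.

**Proof.** Assume (a). If $J=\{j\}$, validity forces $x_j=1$, contrary to full dimensionality. The rest of (b) follows from lemma 3.1.

Assume (b). Apply theorem 2.1(a) with $W=J$ to $|J|$ tight sets forming a basis, and then apply lemma 3.2. This gives (c), which clearly implies (a).

To decide (b), keep for each $i\le|J|$ and $w\le\beta$ an affine basis of the incidence vectors of the weight $w$ subsets of the first $i$ columns of $J$. It is extracted from the basis for $(i-1,w)$ and a translate of the basis for $(i-1,w-\alpha_j)$, where $j$ is the $i$th column. □

## 4. Classes of facets that can be recognized in polynomial time

**Definition 4.1.** Let $\mathcal K$ be any set of inequalities, in any numbers of variables.

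- FACET($\mathcal K$) is the problem of deciding, given a member of $\mathcal K$ and a matrix $A$, whether the inequality defines a facet of $P_I(A)$.
- VFACET($\mathcal K$) is the same problem when the inequality is known to be valid, as it is in [12, theorem 3.3].

*Polynomial time* means time $(mn\beta)^{O(1)}$.

If P = NP, both problems are polynomial for every $\mathcal K$. A classification therefore needs a hypothesis. Ours is the following.

**(H)** For every $c$ there is a $k$ such that, for all sufficiently large $v$, no Boolean circuit of size $v^c$ decides whether a graph on $v$ vertices has a clique of size $k$.

This is the conjecture FPT $\ne$ W[1], stated for circuits and for all large sizes, because $\mathcal K$ may be undecidable and arbitrarily sparse. We make no use of the exponential time hypothesis, whose refutation is reported in [4].

First we show that a large family of sets of equal weight contains a large product. In the rest of this section, $v=2n\beta$.

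**Lemma 4.1.** Let $U\subseteq J$ and $0\le b\le\beta$, and suppose that at least $v^{2k}$ subsets of $U$ have weight $b$. Then there are pairwise disjoint sets $Y,W_1,\dots,W_k\subseteq U$ and, for each $i$, distinct sets $Z_{i1},\dots,Z_{iv}\subseteq W_i$ of a common weight $w_i\ge1$, such that

$$\alpha(Y)+w_1+\dots+w_k=b.$$

**Proof.** We use induction on $k$. For $k=0$, take as $Y$ any subset of weight $b$.

Let $k\ge1$. Let $U_i$ consist of the first $i$ columns of $U$, and let $c(i,w)$ be the number of its subsets of weight $w$. To each $X\subseteq U$ of weight $b$ assign the pair $(i,w)$, where $i$ is least with $c(i,\alpha(X\cap U_i))\ge v$, and $w=\alpha(X\cap U_i)$. Such an $i$ exists because $c(|U|,b)\ge v$. Moreover $i\geq 1$ and $w\ge1$, because only the empty set has weight 0.

There are at most $n\beta$ pairs, so at least $2v^{2k-1}$ sets $X$ receive the same pair $(i,w)$. For these sets, $X\cap U_{i-1}$ has one of two possible weights, and it determines $X\cap U_i$. By the minimality of $i$, each of these weights that occurs is shared by fewer than $v$ subsets of $U_{i-1}$. Thus $X\cap U_i$ takes fewer than $2v$ values.

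It follows that more than $v^{2k-2}$ subsets of $U\setminus U_i$ have weight $b-w$. Put $W_1=U_i$ and $w_1=w$, choose $v$ of its subsets of weight $w$, and apply the induction hypothesis to $U\setminus U_i$ and $b-w$. □

A **template** is an array with $n$ columns and at most $v^9$ rows, each entry of which is 0, 1, or the indicator of a possible edge on the vertex set $\{1,\dots,v\}$. A graph $G$ on this set turns a template $A$ into a 0–1 matrix $A(G)$.

Encoding values by sets in disjoint blocks, and forbidding combinations by rows, is a familiar device for unit weights; see Cygan et al. [7]. Theorem 2.1 and lemma 4.1 make it available inside any prescribed inequality, with no new columns.

**Theorem 4.1.** Let $\alpha x\ge\beta$ be admissible, and let $k\ge2$.

(a) If $\tau\ge v^{2k}$, there are templates $A_1,\dots,A_p$, $p\le n$, with the following property for every $G$. The inequality is valid for all the polytopes $P_I(A_l(G))$, and it defines a facet of at least one of them if and only if $G$ has a clique of size $k$.

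(b) If $\kappa\ge v^{2k+1}$, there is a template $A_0$ with the following property for every $G$. The inequality is not valid for $P_I(A_0(G))$ if $G$ has a clique of size $k$, and it defines a facet otherwise.

**Proof.** In case (a), put $\delta=0$. In case (b), choose $\delta\in\{1,\dots,\beta\}$ so that at least $\kappa/\beta\ge v^{2k}$ critical sets have weight $\beta-\delta$. Let

$$\delta'=\max\{\delta,1\},\qquad Y_0=\{j\in J\mid\alpha_j<\delta\},\qquad U=J\setminus Y_0,\qquad b=\beta-\delta-\alpha(Y_0).$$

Every column of $U$ has weight at least $\delta'$. At least $v^{2k}$ subsets of $U$ have weight $b$; in case (b) this follows from (2.1). Take $Y$, $W_i$ and $Z_{ia}$ from lemma 4.1. Notice that $k\le n$.

Let $R(G)$ have the following rows.

(r1) The row $\{j\}$, for each $j\in Y_0\cup Y$.

(r2) For each $i$, the rows given by theorem 2.1(b) for $W_i$ and the family $\{Z_{i1},\dots,Z_{iv}\}$.

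(r3) For $1\le i<i'\le k$ and $a,a'\in\{1,\dots,v\}$: the row $J$ if $aa'$ is an edge of $G$, and otherwise (also when $a=a'$) the row $(W_i\setminus Z_{ia})\cup(W_{i'}\setminus Z_{i'a'})$.

All rows lie in $J$, and each entry is a constant or an edge indicator. The number of rows is at most $n+n\beta\, vn^3+n^2v^2\le v^5$.

*Claim.* The covers $X\subseteq J$ of $R(G)$ with weight less than $\beta-\delta+\delta'$ are exactly the sets

$$Y_0\cup Y\cup Z_{1a_1}\cup\dots\cup Z_{ka_k} \tag{4.1}$$

for which $a_1,\dots,a_k$ are distinct and pairwise adjacent. Each of them has weight $\beta-\delta$.

Indeed, a cover contains $Y_0\cup Y$ by (r1). By (r2), its intersection with $W_i$ either is some $Z_{ia}$ or has weight at least $w_i+\delta'$. Any column outside $Y_0$, $Y$ and the $W_i$ adds at least $\delta'$. So a cover below the stated weight has the form (4.1). Conversely, a set (4.1) meets all rows (r1) and (r2).

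Distinct sets of equal weight do not contain one another, so $Z_{ia_i}$ meets $W_i\setminus Z_{ia}$ exactly when $a_i\ne a$. Hence (4.1) misses a row (r3) exactly when some $a_i,a_{i'}$ are equal or nonadjacent. This proves the claim.

For matrices $E$ and $R$, let $E\vee R$ have as rows all unions of a row of $E$ with a row of $R$. A set covers $E\vee R$ if and only if it covers $E$ or covers $R$.

By theorem 3.2, there are tight sets $B_1,\dots,B_p$, with $p=|J|\ge2$, whose incidence vectors form a basis of $\mathbb R^J$. Apply theorem 2.1(a) on $J$. Let $E_0$ be the matrix obtained for $\{B_1,\dots,B_p\}$, and let $E_l$ be the one obtained when $B_l$ is omitted. Each has at most $n^4\le v^4$ rows. Thus

$$A_l(G)=E_l\vee R(G),\qquad l=0,1,\dots,p,$$

defines templates whose rows lie in $J$.

(a) By the claim, the inequality is valid for $P_I(A_l(G))$, $l\ge1$. Its tight covers are the $B_h$ with $h\ne l$, and the sets (4.1) coming from cliques. If $G$ has no clique of size $k$, they do not span $\mathbb R^J$ for any $l$. If it has one, write the incidence vector of a corresponding set (4.1) in the basis, and choose $l$ such that $I_{B_l}$ has a nonzero coefficient. For this $l$ the tight covers span. Lemma 3.2 completes the proof.

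(b) Here $\delta'=\delta$. By the claim, $A_0(G)$ has a cover of weight less than $\beta$ exactly when $G$ has a clique of size $k$. If it has none, the inequality is valid and $B_1,\dots,B_p$ are tight covers. It then defines a facet by lemma 3.2. □

Now we can state the main result.

**Theorem 4.2.** Assume (H), and let $\mathcal K$ be any set of inequalities.

(a) VFACET($\mathcal K$) is solvable in polynomial time if and only if there is a constant $c$ such that $\tau\le(n\beta)^c$ for all admissible members of $\mathcal K$.

(b) FACET($\mathcal K$) is solvable in polynomial time if and only if there is a constant $c$ such that $\kappa\le(n\beta)^c$ for all admissible members of $\mathcal K$.

Sufficiency does not require (H).

**Proof.** *Necessity.* Suppose that the problem has a polynomial algorithm, but the relevant number, $\tau$ or $\kappa$, has no such bound. Then for every $k$ there is an admissible member for which this number is at least $v^{2k+1}$. Since $\tau,\kappa\le2^n\le2^v$, these values of $v$ tend to infinity with $k$. So for each fixed $k$ there are such members with arbitrarily large $v$.

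Fix one of them. On this inequality and matrices with at most $v^9$ rows, the algorithm is simulated by circuits of size $v^{O(1)}$. Substitute the templates of theorem 4.1. In case (a) take the disjunction of the at most $n$ outputs, and in case (b) negate the output.

We obtain a circuit of size $v^{c}$ that detects cliques of size $k$ in graphs on $v$ vertices. The constant $c$ depends only on the algorithm. As this happens for every $k\ge2$ and infinitely many $v$, it contradicts (H).

*Sufficiency.* Reject the inequality if it is not admissible, using theorem 3.2. Otherwise apply corollary 3.1. □

Theorem 4.1 also gives lower bounds that do not depend on (H). The first needs only a much milder kind of hardness.

**Corollary 4.1.** Suppose there is $\varepsilon>0$ such that, for all large $k$, deciding whether a graph on $k$ vertices has a clique of a given size requires circuits of size at least $2^{k^\varepsilon}$. Then both equivalences of theorem 4.2 hold with the polynomial bounds, on the time and on $\tau$ or $\kappa$, replaced by quasi-polynomial ones.

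**Proof.** Sufficiency is as before. If the relevant number has no quasi-polynomial bound, then for every $r$ it is at least $v^{2k+1}$, with $k=\lceil(\log_2 v)^r\rceil$, for admissible members with arbitrarily large $v$.

Since $v\ge2k$, the clique problem on $k$ vertices reduces to detecting cliques of size $k$ on $v$ vertices, by adding universal and isolated vertices. A quasi-polynomial algorithm would therefore give circuits for it of size $2^{(\log_2 v)^c}\le2^{k^{c/r}}$, with $c$ independent of $r$. Take $r>c/\varepsilon$. □

The second is unconditional. For fixed $k\ge3$, monotone circuits detecting cliques of size $k$ have size $\Omega(v^k/(\log v)^k)$ [1]. Templates contain no negations. So if $\tau$ is not polynomially bounded on the admissible members of $\mathcal K$, theorem 4.1(a) shows that VFACET($\mathcal K$) has no monotone circuits of polynomial size in the entries of $A$.

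For bounded coefficients, the criterion takes a simple form. The case $h=3$ concerns coefficients in $\{0,1,2,3\}$ with any right-hand side.

**Corollary 4.2.** Assume (H) and fix $h$. Let $\mathcal K$ be a set of admissible inequalities with coefficients in $\{0,\dots,h\}$, closed under deleting variables with coefficient 0. Then FACET($\mathcal K$) is solvable in polynomial time if and only if $\eta=\min\{\beta,\alpha(J)-\beta\}$ is bounded on $\mathcal K$.

**Proof.** Admissibility gives $\beta\le\alpha(J)\le hn$. A critical set has fewer than $\beta$ columns. Its weight is at least $\beta-h$, so it omits at most $\alpha(J)-\beta+h$ columns of $J$. Hence $\kappa\le(n+1)^{\eta+h}$, which proves sufficiency.

For necessity, fix $g$ and take a member with $J=N$ and $\eta$ large, so that $n\ge\eta/h$ is large too. Some set $Q$ of at least $n/h$ columns has a common coefficient. Start with $g$ columns of $Q$, and reserve $g+h$ other columns of $Q$. The starting set has weight less than $\beta$, and the unreserved columns have total weight at least $\beta$.

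Add unreserved columns until the next one would bring the weight to $\beta$ or more. Then extend to a critical set, which takes fewer than $h$ further columns. This set contains at least $g$ columns of $Q$ and omits at least $g$. Permuting $Q$ gives $\kappa\ge\binom{|Q|}{g}$. As $g$ is arbitrary, $\kappa$ is not polynomially bounded, and theorem 4.2(b) applies. □

**Example 4.1.** The two parts of theorem 4.2 give different classes. For $g\ge2$, consider

$$g(x_1+\dots+x_{g+2})+(g+1)(x_{g+3}+\dots+x_{2g+3})\ge g(g+1).$$

Reducing modulo $g$ shows that a tight set consists of $g+1$ columns of the first group, or of $g$ columns of the second. So $\tau=2g+3=n$. The incidence vectors form two nonsingular blocks, and the inequality is admissible. When valid, it defines a facet exactly when all these $n$ sets are covers, although its right-hand side and its pitch are unbounded.

On the other hand, every set of $g$ columns meeting the first group is critical, so $\kappa\ge\binom{2g+3}{g}-(g+1)$. For this class VFACET is polynomial, and under (H) FACET is not.

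## 5. Conclusions

We have extended the facet conditions of [2] and [12] to every right-hand side. Under (H), the resulting test runs in polynomial time on every class of inequalities for which any polynomial test exists. The classes in question are determined by two counts that do not involve the matrix: the tight sets when validity is given, and the critical sets when it is not.

The classification counts $\beta$ in unary, which is the natural convention for small coefficients. We have not settled the corresponding question for coefficients written in binary, where lemma 4.1 loses too much. We also do not know the best exponent in the bound $n^4$ of theorem 3.2.

## References

[1] N. Alon and R.B. Boppana, The monotone circuit complexity of Boolean functions, Combinatorica 7 (1987) 1–22.

[2] E. Balas and S.M. Ng, On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}, Mathematical Programming 43 (1989) 57–69.

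[3] D. Bienstock and M. Zuckerberg, Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets, arXiv:1806.07435.

[4] L. Chen, Y. Mao and G. Zhang, Refuting the Set Cover Conjecture via decision sparsification, arXiv:2612.05587.

[5] R. Chen and H. Zhu, The complexity of recognizing facets for the knapsack polytope, arXiv:2211.03311.

[6] G. Cornuéjols and A. Sassano, On the 0, 1 facets of the set covering polytope, Mathematical Programming 43 (1989) 45–55.

[7] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström, On problems as hard as CNF-SAT, arXiv:1112.2275.

[8] M. Grohe, The complexity of homomorphism and constraint satisfaction problems seen from the other side, Journal of the ACM 54 (2007), article 1.

[9] F. Lamothe, C. Contardo and M. Gruson, Tilted inequalities and facets of the set covering polytope: A theoretical analysis, Discrete Applied Mathematics (2024); also Les Cahiers du GERAD G-2023-10.

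[10] D. Lubell, A short proof of Sperner's lemma, Journal of Combinatorial Theory 1 (1966) 299.

[11] C.H. Papadimitriou and M. Yannakakis, The complexity of facets (and some facets of complexity), Journal of Computer and System Sciences 28 (1984) 244–259.

[12] M. Sánchez-García, M.I. Sobrón and B. Vitoriano, On the set covering polytope: Facets with coefficients in {0, 1, 2, 3}, Annals of Operations Research 81 (1998) 343–356.

[13] A. Saxena, On the set-covering polytope: I. All the facets with coefficients in {0, 1, 2, 3}, working paper, Carnegie Mellon University, 2004.
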